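# EX-POST MAX-MIN FAIRNESS WITHOUT MEMORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study Markov decision processes with $K\ge2$ reward types, where the agent maximizes the expected minimum of its $K$ realized average rewards. Existing algorithms for this *ex-post* objective track the accumulated rewards and change policy in response. We show that a single stationary policy can do the job, and we determine the worst-case cost. Suppose that from each state some policy earns $\rho$ per step of every type, in expectation, over $L$ steps. Then one stationary randomized policy has ex-post value at least $\rho-16L\sqrt{\log K/T}$ over $T$ steps, from all initial states at once. No mixing or reachability assumption is needed, and the number of states plays no role. The policy is greedy for a new vector Bellman equation on the original state space. We also show that behavior cloning achieves the same order of error for every Lipschitz concave utility, and that the error is tight in $L$, $K$ and $T$. Given a scalar optimization oracle with rate $T^{-\beta}$, the optimal regret exponent of stationary policies is exactly $\beta/(2+2\beta)$.

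## 1 INTRODUCTION

With a scalar reward, an agent can be trained once and deployed as a fixed map from states to actions. Ex-post fairness appears to rule this out. A policy can be fair on average across runs and still neglect some reward type in every run. The natural remedy is to monitor the totals and compensate the types that fall behind.

Anonymous (n.d.) follows this route for reinforcement learning with max-min fairness (RL-MMF). Their algorithm, Online-ReOpt, repeatedly calls a scalar optimization oracle during the run, and its regret does not depend on the number of states. Since retraining during deployment is costly, they also propose switching among policies trained in advance. These offline variants come with no guarantee. We ask the strongest form of the question behind them: can one policy, fixed in advance and keeping no memory, be ex-post fair at a rate independent of the state space?

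Our main result is that it can. Write $\bar V_{1:T}$ for the average reward vector. In every finite MDP, for all $L$ and $T$,

$$\max_{\pi\text{ stationary}}\ \min_{s}\ \mathbb E^\pi_s\Big[\min_k\bar V_{1:T,k}\Big]\ \ge\ \min_s\ \max_{\sigma\text{ arbitrary}}\ \min_k\mathbb E^\sigma_s\big[\bar V_{1:L,k}\big]-16L\sqrt{\frac{\log K}{T}}. \tag{1}$$

On the right, the policy may use memory, may be tailored to the initial state, and need only be fair in expectation. On the left, all three advantages are removed. Thus ex-ante fairness at horizon $L$ yields memoryless ex-post fairness at horizons of order $L^2\log K$.

We give two constructions. The first is a Bellman equation with $K$ numbers per state, every solution of which yields (1) (Theorem 1). The second imitates an ex-ante fair teacher. It needs only black-box access to the teacher and covers all Lipschitz concave utilities (Theorem 2). We then prove a matching lower bound for all stationary policies (Theorem 3). Finally, we show that the earlier offline variants can require exponentially many policies (Proposition 1).

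## 2 RELATED WORKS

The ex-ante objective is well understood (Altman, 1999; Zahavy et al., 2021). Memory can be removed without changing expected discounted rewards, by matching occupancy measures (Derman & Strauch, 1966; Altman, 1999; Laroche et al., 2022). That argument says nothing about fluctuations. Moreover, with several objectives the optimal policy generally depends on the initial state (Haviv, 1996).

For the ex-post objective, Cheung (2019) and Anonymous (n.d.) prove regret bounds for history-dependent algorithms. Cheung also shows that a fixed stationary policy need not have vanishing regret. Our policies are tuned to a target horizon, so there is no conflict. Mutti et al. (2022) and Santos et al. (2025) study the gap between the two objectives, and recent methods condition on the accumulated reward (Kim et al., 2026). The closest positive result is by Brázdil et al. (2014): for a fixed MDP, memoryless randomized policies approximately meet any achievable pathwise constraint on *limiting* averages. We know of no earlier finite-horizon guarantee for such policies that is free of the state count, the diameter and mixing times.

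Nonlinear utilities break the usual Bellman equation (Roijers et al., 2013). Vector-valued updates with a nonlinear greedy step have nevertheless been proposed (Gábor et al., 1998; Siddique et al., 2020), and our equation is of this kind. It borrows exponential values from Howard & Matheson (1972) and a projection step from Blackwell (1956).

Our analysis of cloning uses the forward-backward martingale method of Lyons & Zheng (1988), extended to non-reversible processes by Wu (1999). Mathieu (2006) proves related Gaussian bounds for chains that decompose into short cycles. A quadratic benefit from memory is familiar for mixing times of lifted Markov chains (Chen et al., 1999; Diaconis et al., 2000; Apers et al., 2017), and our hard instance exploits the same diffusive behavior on a path.

## 3 MODEL

**Set up.** The state space $\mathcal S$ and the action sets $\mathcal A_s$ are finite. Action $a$ at state $s$ produces $(s',V)\sim\mathcal O(s,a)$, where $s'$ is the next state and $V\in[-1,1]^K$ is the reward, with $K\ge2$. The two may be correlated. We write $p(s'|s,a)$ for the transition probability and $v(s,a)$ for the mean reward. Vector inequalities and positive parts are taken coordinatewise, and logarithms are natural.

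**Dynamics.** At time $t$ the agent sees $s_t$, plays $a_t$ and receives $V_t$. A general policy may randomize and use the whole history. A *stationary* policy draws $a_t$ from a fixed distribution $\pi(\cdot|s_t)$.

**Objective.** Let $\bar V_{1:t}=\frac1t\sum_{q\le t}V_q$ and $g_{\min}(u)=\min_ku_k$. The agent maximizes $\mathbb E[g_{\min}(\bar V_{1:T})]$. More generally, a *utility* is a concave $g:[-1,1]^K\to\mathbb R$ that is 1-Lipschitz for $\|\cdot\|_\infty$. Its $L$-step ex-ante value is

$$\rho_L(g)=\min_s\max_\sigma g\big(\mathbb E^\sigma_s[\bar V_{1:L}]\big),\qquad \rho_L=\rho_L(g_{\min}).$$

The maximum is attained, since the achievable means form a polytope. We fix a maximizer for each $s$ and call it the *plan at $s$*. By Jensen's inequality, no policy has ex-post value above $\rho_T$ from every state. Throughout, we write

$$\nu=\sqrt{\log K/T}.$$

### 3.1 REGRET

We use the benchmark and oracle of Anonymous (n.d.). Let $\mathrm{opt}(g)$ be the maximum of $g(\sum_{s,a}v(s,a)x(s,a))$ over probability vectors $x$ satisfying $\sum_ax(s,a)=\sum_{s',a'}p(s|s',a')x(s',a')$ for all $s$. Define

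$$\mathrm{Reg}(\pi,T)=\mathrm{opt}(g_{\min})-\mathbb E^\pi[g_{\min}(\bar V_{1:T})].$$

For a probability vector $\vartheta$, let $g_\vartheta(u)=\vartheta^\top u$. A $(D,\beta)$-*oracle* $\Lambda$ maps each such $\vartheta$ to a policy with

$$\mathbb E_s^{\Lambda(\vartheta)}[\vartheta^\top\bar V_{1:t}]\ge\mathrm{opt}(g_\vartheta)-Dt^{-\beta}\quad\text{for all }s,t. \tag{2}$$

We take $D\ge1$ and $\beta\in(0,1]$. Under (2), Online-ReOpt has regret $O(\sqrt{\log K}\,T^{-1/3}+DT^{-\beta/3})$. Since $\mathrm{opt}(g_\vartheta)\ge\mathrm{opt}(g_{\min})$, the minimax theorem and (2) give

$$\rho_L\ge\mathrm{opt}(g_{\min})-DL^{-\beta}. \tag{3}$$

Only our statements about regret use an oracle.

### 3.2 COMPARISON BETWEEN POLICIES WITH AND WITHOUT MEMORY

An agent with memory can start a fresh plan every $L$ steps. By Azuma's inequality its ex-post value is at least $\rho_L-O(\sqrt L\,\nu)$.

A stationary agent cannot remember which plan it is following. To see informally why this matters, consider a corridor of length $L$ whose two ends pay different reward types. With memory, the agent shuttles between the ends in $L$ steps. Without memory, it forgets its direction at every step, and a round trip takes order $L^2$ steps in expectation. This suggests that $\sqrt L$ should become $L$. Our results show that it does, and that no MDP is worse.

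## 4 A BELLMAN EQUATION FOR RL-MMF

Fix a target level $r\in[-1,1]$ and a rate $\eta>0$. For $f:\mathcal S\to\mathbb R_+^K$, define $Q_f(s,a)\in\mathbb R^K$ by

$$Q_f(s,a)_k=\mathbb E_{(s',V)\sim\mathcal O(s,a)}\Big[e^{-\eta(V_k-r)}\big(1+f_k(s')\big)\Big]-1.$$

A distribution $q$ on $\mathcal A_s$ is *greedy for $f$* if it minimizes $\|(\sum_aq(a)Q_f(s,a))_+\|_2$. For such $q$, set

$$(\mathcal Bf)(s)=\Big(\sum_aq(a)Q_f(s,a)\Big)_+.$$

This is the point of least Euclidean norm in $\mathrm{conv}\{Q_f(s,a):a\in\mathcal A_s\}+\mathbb R^K_+$. In particular it does not depend on the choice of $q$, and

$$\langle(\mathcal Bf)(s),Q_f(s,a)\rangle\ge\|(\mathcal Bf)(s)\|_2^2\quad\text{for every }a\in\mathcal A_s. \tag{4}$$

Our Bellman equation is $f=\mathcal Bf$. The entry $f_k(s)$ measures the risk that type $k$ will fall behind the target in the future. The agent balances these risks and ignores past rewards. Algorithm 1 is the corresponding value iteration. It solves $T|\mathcal S|$ convex quadratic programs, and its policy uses a clock but no other memory.

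**Algorithm 1** Fair value iteration

1. Inputs: $r$, $\eta$, $T$.
2. Set $f^{(0)}=0$, and $f^{(j)}=\mathcal Bf^{(j-1)}$ for $j=1,\dots,T$.
3. At time $t$, draw $a_t$ from a distribution at $s_t$ that is greedy for $f^{(T-t)}$.

### 4.1 THEORETICAL GUARANTEES

**Theorem 1** *Suppose that $r\le\rho_L-30\eta L^2$ for some integer $L\ge1$. Then $f=\mathcal Bf$ has a solution. Let $\pi$ be any stationary policy that is greedy for any solution. From every initial state,*

$$\mathbb E^\pi[g_{\min}(\bar V_{1:t})]\ge r-\frac{\log(2K)}{\eta t}\quad\text{for all }t,$$

*and for each $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$g_{\min}(\bar V_{1:t})\ge r-\frac{\log(2K/\delta)}{\eta t}\quad\text{simultaneously for all }t.$$

*Algorithm 1 satisfies the same bounds for $t\le T$.*

The proof is in Appendix A. Because $\pi$ is stationary and the initial state is arbitrary, the bounds also hold from any later starting time, conditionally on the past.

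To state the resulting regret, define

$$\mathcal R=\min\Big\{1,\ D^{\frac1{1+\beta}}\Big(\frac{\log K}{T}\Big)^{\frac{\beta}{2+2\beta}}\Big\}.$$

**Corollary 1** *(a) For all $L$ and $T$, some stationary policy satisfies $\mathbb E_s[g_{\min}(\bar V_{1:t})]\ge\rho_L-16L\nu$ for all $s$ and all $t\ge T$.*

*(b) If a $(D,\beta)$-oracle exists, some stationary policy $\pi$ satisfies $\mathrm{Reg}(\pi,t)\le33\mathcal R$ from every initial state, for all $t\ge T$.*

*Proof.* For (a), take $\eta=\sqrt{\log(2K)/(30L^2T)}$ and $r=\rho_L-30\eta L^2$. Both $30\eta L^2$ and $\log(2K)/(\eta T)$ are at most $8L\nu$. If $r<-1$ the claim is trivial, and otherwise Theorem 1 applies.

For (b), we may assume $\mathcal R<1$, so $\nu<1\le D$. Take $L=\lceil(D/\nu)^{1/(1+\beta)}\rceil$. Then $DL^{-\beta}\le\mathcal R$ and $L\nu\le2\mathcal R$. Combine (a) with (3). ∎

For $\beta\le1/2$, the exponent $\beta/(2+2\beta)$ is at least the exponent $\beta/3$ proved for Online-ReOpt, although our policy never looks at a reward.

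### 4.2 AN OFFLINE ALGORITHM BY IMITATION

Our second construction is explicit. It observes a teacher and keeps only the teacher's action frequencies at each state.

**Algorithm 2** Cloning

1. Inputs: a policy $\sigma$, an initial distribution $\mu$, a horizon $T\ge2$.
2. Set $\gamma=1-1/T$, $\ x(s,a)=\sum_{t\ge1}\gamma^{t-1}\Pr_\mu^\sigma(s_t=s,a_t=a)$, and $d(s)=\sum_ax(s,a)$.
3. Return $\pi(a|s)=x(s,a)/d(s)$, defined arbitrarily where $d(s)=0$.

The clone is known to preserve expected discounted rewards. We show that it also inherits concentration. Divide time into consecutive blocks of length $L$. Under $\sigma$, let $z_t$ be the conditional mean of the average reward in the block containing $t$, given the history and the state at the start of that block.

**Theorem 2** *Let $\pi$ be the clone of an arbitrary policy $\sigma$. For every $L$, every utility $g$ and every $r$,*

$$\mathbb E^\pi_\mu\big(r-g(\bar V_{1:T})\big)_+\le\frac3T\sum_{t\ge1}\gamma^{t-1}\,\mathbb E^\sigma_\mu\big(r-g(z_t)\big)_++33L\nu.$$

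*If $g(z_t)\ge r$ almost surely for all $t$, then under $\pi$, with probability at least $1-\delta$,*

$$g(\bar V_{1:T})\ge r-13L\sqrt{\log(13K/\delta)/T}.$$

**Corollary 2** *For every utility $g$, every $L$ and every $T\ge2$, some stationary policy satisfies $\mathbb E_s[g(\bar V_{1:T})]\ge\rho_L(g)-34L\nu$ for all $s$.*

Both results are proved in Appendix B. Algorithm 2 uses neither $g$ nor $L$, so one clone satisfies all the inequalities of Theorem 2.

For RL-MMF, let the teacher start the plan at its current state every $L$ steps. Then $g_{\min}(z_t)\ge\rho_L$. Each plan solves a linear program and $x$ solves a linear system. Hence the clone is computable in time polynomial in $L$, $T$ and the size of the model. With $\mu$ uniform, the high-probability bound holds from every initial state after replacing $K$ by $K|\mathcal S|$.

The plans can also be built from the oracle. At state $s$, run multiplicative weights for $M$ rounds with payoff vectors $\mathbb E_s^{\Lambda(\vartheta)}[\bar V_{1:L}]$, and mix the $M$ policies uniformly. The average regret of multiplicative weights is at most $\sqrt{2\log K/M}$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). So this mixture has ex-ante value at least $\mathrm{opt}(g_{\min})-DL^{-\beta}-\sqrt{2\log K/M}$. With $L$ as in Corollary 1(b) and $M=\lceil T/L^2\rceil$, the clone has regret $O(\mathcal R)$ from $\mu$. All oracle calls take place before deployment.

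## 5 LOWER BOUNDS

Both parts of Corollary 1 are tight up to universal constants, which we have not optimized.

**Theorem 3** *Let $K\ge2$.*

*(a) If $L\ge10^7$ and $T\ge L^2\log K$, there is an MDP in which every stationary policy has $\mathbb E[g_{\min}(\bar V_{1:T})]\le\rho_L-10^{-14}L\nu$.*

*(b) If $D\ge1$, $\beta\in(0,1]$ and $T\ge10^8\log K$, there is an MDP with a $(D,\beta)$-oracle in which every stationary policy has $\mathrm{Reg}(\pi,T)\ge10^{-7}\mathcal R$.*

*These MDPs are deterministic and communicating, and the bounds hold from every initial state.*

The minimax regret of stationary policies is therefore $\Theta(\mathcal R)$. At $\beta=1$ and large $T$, it is $\Theta((D^2\log K/T)^{1/4})$.

We also consider the Offline-ReOpt algorithms of Anonymous (n.d.), which store a library of oracle outputs and switch among them during the run.

**Proposition 1** *Let $T\ge2$ and $n=\lfloor K/(2T)\rfloor\ge1$. There is an MDP with a fixed initial state and a $(2,1)$-oracle such that the following holds. For every library of at most $\frac12e^{n/8}$ oracle outputs, every rule that follows some library policy at each step has regret at least $1/8$ at horizon $T$.*

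For $K=T^2$, such a library needs $e^{\Omega(T)}$ policies to have small regret. By contrast, a single clone built from the same oracle has regret $O((\log T/T)^{1/4})$. Both lower bounds are proved in Appendix C.

Two questions remain open. Our stationary policies that serve all initial states with no $\log|\mathcal S|$ term come from Brouwer's theorem, and we do not know whether they can be found in polynomial time. Also, Theorem 3 does not apply to policies with a clock, so Algorithm 1 may not be optimal in that class.

## REFERENCES

E. Altman. *Constrained Markov Decision Processes*. Chapman and Hall, 1999.

Anonymous. Reinforcement learning with ex-post max-min fairness. Manuscript under double-blind review, n.d.

S. Apers, F. Ticozzi, and A. Sarlette. Lifting Markov chains to mix faster: limits and opportunities. arXiv:1705.08253, 2017.

D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.

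T. Brázdil, V. Brožek, K. Chatterjee, V. Forejt, and A. Kučera. Markov decision processes with multiple long-run average objectives. *Logical Methods in Computer Science*, 2014.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

A. Chandra, P. Raghavan, W. Ruzzo, R. Smolensky, and P. Tiwari. The electrical resistance of a graph captures its commute and cover times. *Computational Complexity*, 1996.

F. Chen, L. Lovász, and I. Pak. Lifting Markov chains to speed up mixing. In *STOC*, 1999.

W. C. Cheung. Exploration-exploitation trade-off in reinforcement learning on online Markov decision processes with global concave rewards. arXiv:1905.06466, 2019.

C. Derman and R. Strauch. A note on memoryless rules for controlling sequential control processes. *Ann. Math. Statist.*, 1966.

P. Diaconis, S. Holmes, and R. Neal. Analysis of a nonreversible Markov chain sampler. *Ann. Appl. Probab.*, 2000.

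Z. Gábor, Z. Kalmár, and C. Szepesvári. Multi-criteria reinforcement learning. In *ICML*, 1998.

M. Haviv. On constrained Markov decision processes. *Operations Research Letters*, 1996.

R. Howard and J. Matheson. Risk-sensitive Markov decision processes. *Management Science*, 1972.

W. Kim, Y. Suh, J. Lee, J. Lee, and B.-J. Lee. AETDICE: unified framework and offline optimization for nonlinear multi-objective RL. arXiv:2606.31178, 2026.

R. Laroche, R. Tachet des Combes, and J. Buckman. Non-Markovian policies occupancy measures. arXiv:2205.13950, 2022.

T. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, 1988.

P. Mathieu. Carne–Varopoulos bounds for centered random walks. *Ann. Probab.*, 2006.

M. Mutti, R. De Santi, P. De Bartolomeis, and M. Restelli. Challenging common assumptions in convex reinforcement learning. In *NeurIPS*, 2022.

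D. Roijers, P. Vamplew, S. Whiteson, and R. Dazeley. A survey of multi-objective sequential decision-making. *JAIR*, 2013.

P. Santos, A. Sardinha, and F. Melo. The number of trials matters in infinite-horizon general-utility Markov decision processes. In *ICML*, 2025.

U. Siddique, P. Weng, and M. Zimmer. Learning fair policies in multi-objective (deep) reinforcement learning with average and discounted rewards. In *ICML*, 2020.

L. Wu. Forward-backward martingale decomposition and compactness results for additive functionals of stationary ergodic Markov processes. *Ann. Inst. H. Poincaré Probab. Statist.*, 1999.

T. Zahavy, B. O'Donoghue, G. Desjardins, and S. Singh. Reward is enough for convex MDPs. In *NeurIPS*, 2021.

## A ANALYSIS OF THE BELLMAN EQUATION

In this section $\|\cdot\|$ is the Euclidean norm. The hypothesis of Theorem 1 implies $30\eta L^2\le2$, so $\eta\le\eta L\le1/15$.

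### A.1 A MAXIMUM PRINCIPLE

We bound $f$ by running a plan from the state where $\|f\|$ is largest. Inequality (4) holds for every action, so it holds along the plan.

**Lemma 1** *Run the plan at some state for $L$ steps. Let $f_1,\dots,f_{L+1}$ be random vectors in $\mathbb R^K_+$, where $f_1$ is deterministic and $\|f_t\|\le M:=\|f_1\|$ for all $t$. Suppose that for each $t\le L$,*

$$\mathbb E\|f_t\|^2\le\mathbb E\sum_kf_{t,k}\Big[e^{-\eta(V_{t,k}-r)}(1+f_{t+1,k})-1\Big]. \tag{5}$$

*Then $M\le\sqrt K$.*

*Proof.* Put $\xi_{t,k}=e^{-\eta(V_{t,k}-r)}-1$. Since $|V_{t,k}-r|\le2$ and $\eta\le1/15$, we have $|\xi_{t,k}|\le2.2\eta$ and $\xi_{t,k}\le-\eta(V_{t,k}-r)+4\eta^2$. The plan earns at least $\rho_L$ per step of each type in expectation, so

$$\mathbb E\sum_{t\le L}\xi_{t,k}\le-\eta L(\rho_L-r)+4\eta^2L\le-26\eta^2L^3. \tag{6}$$

Let $\Delta_t=\|f_{t+1}-f_t\|$. The bracket in (5) equals $f_{t+1,k}+\xi_{t,k}(1+f_{t+1,k})$. Also, $2\langle f_t,f_{t+1}\rangle=\|f_t\|^2+\|f_{t+1}\|^2-\Delta_t^2$. Summing (5) over $t$ and using $\|f_{L+1}\|\le\|f_1\|$ gives

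$$\frac12\mathbb E\sum_{t\le L}\Delta_t^2\le\mathbb E\sum_{t\le L}\sum_k\xi_{t,k}\,f_{t,k}(1+f_{t+1,k}). \tag{7}$$

We now replace the weights on the right by the deterministic weights $f_{1,k}(1+f_{1,k})$, whose sum is at least $M^2$. By Cauchy–Schwarz,

$$\begin{aligned}\sum_k\big|f_{t,k}(1+f_{t+1,k})-f_{1,k}(1+f_{1,k})\big|&\le\|f_t-f_1\|\,\|\mathbf 1+f_{t+1}\|+\|f_1\|\,\|f_{t+1}-f_1\|\\&\le(\sqrt K+2M)\sum_{q\le L}\Delta_q.\end{aligned}$$

Set $b=2.2\eta L(\sqrt K+2M)$. Then (6) and (7) yield

$$26\eta^2L^3M^2\le\mathbb E\sum_{t\le L}\Big(b\Delta_t-\frac{\Delta_t^2}2\Big)\le\frac{Lb^2}2=2.42\,\eta^2L^3(\sqrt K+2M)^2.$$

Since $26/2.42>9$, we get $3M\le\sqrt K+2M$. ∎

### A.2 PROOF OF THEOREM 1

**Solutions are bounded.** Suppose that $f(s)=\theta_s(\mathcal Bf)(s)$ with $\theta_s\in(0,1]$ for all $s$. By (4), $\langle f(s),Q_f(s,a)\rangle\ge\|f(s)\|^2$ for all $s,a$. Run the plan at a state maximizing $\|f(s)\|$, and set $f_t=f(s_t)$. Then (5) holds, so Lemma 1 gives $\max_s\|f(s)\|\le\sqrt K$.

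**A solution exists.** The map $\mathcal B$ is continuous, because limits of greedy distributions are greedy and the point of least norm is unique. Compose $\mathcal B$ with the radial projection of each $(\mathcal Bf)(s)$ onto the ball of radius $2\sqrt K$. The composition maps the compact convex set $\{f\ge0:\max_s\|f(s)\|\le2\sqrt K\}$ to itself, so it has a fixed point by Brouwer's theorem. By the previous paragraph this point has $\|f(s)\|\le\sqrt K$ for all $s$. The projection is therefore inactive, and $f=\mathcal Bf$.

**Greedy policies are fair.** Let $\pi$ be greedy for a solution $f$. Since $\sum_a\pi(a|s)Q_f(s,a)\le f(s)$, the process

$$Z_t=\sum_k\exp\Big(-\eta\sum_{q\le t}(V_{q,k}-r)\Big)\big(1+f_k(s_{t+1})\big)$$

is a nonnegative supermartingale. It satisfies $Z_0\le K+\sqrt K\|f(s_1)\|\le2K$ and

$$Z_t\ge\exp\big(\eta t\,(r-g_{\min}(\bar V_{1:t}))\big).$$

Jensen's inequality gives the bound in expectation. Ville's inequality, $\Pr(\sup_tZ_t\ge2K/\delta)\le\delta$, gives the high-probability bound.

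**Algorithm 1.** Choose $j\le T$ and $s$ to maximize $\|f^{(j)}(s)\|$. By induction, $1+f^{(j)}_k\le e^{2\eta j}$. If $j<L$, this is below $2$, so the maximum is at most $\sqrt K$. If $j\ge L$, run the plan at $s$ and set $f_t=f^{(j-t+1)}(s_t)$. Then (4) gives (5), and Lemma 1 again bounds the maximum by $\sqrt K$. The supermartingale argument now applies with $f^{(T-t)}$ in place of $f$ in $Z_t$. ∎

## B GENERALIZATION TO CONCAVE $g$

We use the maximal Azuma–Hoeffding inequality: if a real martingale starts at $0$ and each increment lies in a predictable interval of length $c$, then $\Pr(\max_{j\le n}|M_j|\ge y)\le2e^{-2y^2/(nc^2)}$.

### B.1 PROOF OF THEOREM 2

**Marking the teacher's transitions.** Let $\mathcal F_t$ be generated by $(s_1,a_1,V_1,\dots,s_t)$. For $t$ in a block that ends at time $t'$, define

$$U_t=\mathbb E^\sigma\Big[\sum_{q=t}^{t'}(V_q-z_q)\,\Big|\,\mathcal F_t\Big].$$

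Then $U_t=0$ at the start of each block. The vector $V_t-z_t+U_{t+1}$ is the conditional mean of the same sum given $\mathcal F_{t+1}$. Hence both vectors lie in $[-2L,2L]^K$, and $\mathbb E[V_t-z_t+U_{t+1}\mid\mathcal F_t]=U_t$.

Define the finite measure

$$w=\sum_{t\ge1}\gamma^{t-1}\,\mathrm{Law}(s_t,a_t,V_t,s_{t+1},z_t,U_{t+1}).$$

We call a point $e=(s,a,V,s',z,U')$ an *edge* with tail $s$ and head $s'$. For $d(s)>0$, let $b(s)=d(s)^{-1}\sum_t\gamma^{t-1}\mathbb E[U_t\mathbf 1\{s_t=s\}]$. Then $\|b(s)\|_\infty\le2L$. Using $U_1=0$, we have

$$w(\text{tail}=s)=d(s)=\mu(s)+\gamma\,w(\text{head}=s), \tag{8}$$

$$\int_{\text{tail}=s}(V-z+U')\,dw=d(s)b(s)=\gamma\int_{\text{head}=s}U'\,dw. \tag{9}$$

**The forward chain.** Draw $s_1\sim\mu$. At state $s_t$, draw an edge $e_t=(s_t,a_t,V_t,s_{t+1},z_t,U'_t)$ from $w$ conditioned on having tail $s_t$. From now on, these symbols refer to this chain. By (8), it visits only states with $d(s)>0$.

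Under $w$, the conditional law of $a$ given $s$ is $\pi(\cdot|s)$, and that of $(s',V)$ given $(s,a)$ is $\mathcal O(s,a)$. So the chain is a run of the clone with extra marks $z_t,U_t'$. Its discounted state occupancy solves the same contracting linear system as $d$ does in (8). It therefore equals $d$, and

$$\sum_{t\ge1}\gamma^{t-1}\mathrm{Law}(e_t)=w. \tag{10}$$

We decompose

$$\sum_{t\le T}(V_t-z_t)=\underbrace{\sum_{t\le T}\big[V_t-z_t+U'_t-b(s_t)\big]}_{(\dagger)}-\underbrace{\sum_{t\le T}\big[U'_t-b(s_{t+1})\big]}_{(\ddagger)}+b(s_1)-b(s_{T+1}).$$

**Bounding $(\dagger)$.** By the first equality in (9), $(\dagger)$ is a martingale sum. Each coordinate of each increment lies in a predictable interval of length $4L$. Hence for $\lambda>0$,

$$\Pr\big(\|(\dagger)\|_\infty\ge L\sqrt{8T\lambda}\big)\le2Ke^{-\lambda}. \tag{11}$$

**Bounding $(\ddagger)$.** Define a backward chain that starts from the distribution $d/T$. At state $s$ it stops with probability $\mu(s)/d(s)$. Otherwise it selects an edge with head $s$, with unconditional weight $\gamma w(de)/d(s)$, and moves to the tail. These weights sum to one by (8).

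The weight of selecting $e_n,\dots,e_1$ and then stopping is

$$\frac{d(s_{n+1})}T\cdot\prod_{t=1}^n\frac{\gamma\,w(de_t)}{d(s_{t+1})}\cdot\frac{\mu(s_1)}{d(s_1)}=(1-\gamma)\gamma^n\,\mu(s_1)\prod_{t=1}^n\frac{w(de_t)}{d(s_t)}.$$

Thus the backward chain is the reversal of the first $N$ forward steps, where $N$ is independent of the forward chain and $\Pr(N=n)=(1-\gamma)\gamma^n$ for $n\ge0$.

At state $s$, let the backward chain record $U'-b(s)$ if it selects an edge, and $-b(s)$ if it stops. After stopping it records zeros. By the second equality in (9), the partial sums $M_j$ form a martingale. Its coordinate increments again lie in predictable intervals of length $4L$.

On the event $\{T\le N<2T\}$ we have $(\ddagger)=M_N-M_{N-T}$, so $\|(\ddagger)\|_\infty\le2\max_{j\le2T}\|M_j\|_\infty$. This event is independent of $(\ddagger)$. Its probability is $\gamma^T(1-\gamma^T)\ge3/16$, since $1/4\le\gamma^T\le1/2$. Therefore

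$$\Pr\big(\|(\ddagger)\|_\infty\ge8L\sqrt{T\lambda}\big)\le\tfrac{16}3\cdot2Ke^{-\lambda}. \tag{12}$$

**Conclusion.** Let $X=\|\frac1T\sum_{t\le T}(V_t-z_t)\|_\infty$. The boundary term has norm at most $4L$, which is at most $2L\sqrt{T\lambda}$ when $\lambda\ge\log(13K)$. For such $\lambda$, (11) and (12) give

$$\Pr\big(X>13L\sqrt{\lambda/T}\big)\le13Ke^{-\lambda}.$$

Integrating, $\mathbb EX^2\le169L^2(1+\log(13K))/T$, so $\mathbb EX\le33L\nu$. By concavity and the Lipschitz property,

$$\big(r-g(\bar V_{1:T})\big)_+\le\frac1T\sum_{t\le T}\big(r-g(z_t)\big)_++X.$$

Since $\gamma^{t-1}\ge1/3$ for $t\le T$, (10) gives the first claim. If $g(z_t)\ge r$ almost surely under the teacher, the same holds in the forward chain by (10). The tail bound for $X$ then gives the second claim. ∎

### B.2 PROOF OF COROLLARY 2

Let $r=\rho_L(g)$. Let the teacher start the plan at its current state every $L$ steps, so that $g(z_t)\ge r$. Write $\pi_\mu$ for its clone with initial distribution $\mu$, and put

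$$\phi_\mu(s)=\mathbb E_s^{\pi_\mu}\big(r-g(\bar V_{1:T})\big)_+\in[0,2].$$

Theorem 2 gives $\sum_s\mu(s)\phi_\mu(s)\le33L\nu$ for every $\mu$. On distributions with full support, $\phi_\mu$ is continuous in $\mu$, because $x$ is linear in $\mu$ and $d(s)\ge\mu(s)$.

Fix $\lambda>0$. Map $\mu$ to the distribution proportional to $e^{\lambda\phi_\mu(s)}$. This is a continuous self-map of $\{\mu:\mu(s)\ge e^{-2\lambda}/|\mathcal S|\text{ for all }s\}$, so it has a fixed point. At that point,

$$\max_s\phi_\mu(s)\le\frac1\lambda\log\sum_se^{\lambda\phi_\mu(s)}=\sum_s\mu(s)\Big[\phi_\mu(s)-\frac{\log\mu(s)}\lambda\Big]\le33L\nu+\frac{\log|\mathcal S|}\lambda.$$

Take $\lambda$ large. ∎

## C PROOFS OF THE LOWER BOUNDS

### C.1 THE INSTANCE

Let $n=\lfloor\log_2(K+2)\rfloor$. Then $n\ge2$, $2^n-2\le K$ and $\log K\le n\le3\log K$. Index the reward types by the non-constant vectors $k\in\{-1,1\}^n$, repeating types to reach $K$. Define $u_i\in[-\frac12,\frac12]^K$ by

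$$u_i(k)=\frac14\Big(k_i-\frac1n\sum_jk_j\Big),\qquad i=1,\dots,n.$$

Fix an integer $\ell\ge1$ and a cost $c\in(0,1/4]$. The states form a star with a center and $n$ arms, each a path of $\ell$ edges that ends at a *tip*. There are two kinds of actions:

- At tip $i$, the agent may *loop*. It stays in place and earns $u_i$. This step has *label* $i$.
- At any state, the agent may *move* to any neighbor, choosing any label $j$. It earns $u_j-c\mathbf 1$.

We have $\sum_iu_i=0$ and $u_i(-k)=-u_i(k)$, so $\mathrm{opt}(g_{\min})=0$.

Let $\sigma_j$ walk to tip $j$ using label $j$, and then loop. From any state, its average reward over $t$ steps is at least $u_j-c\min\{1,2\ell/t\}\mathbf 1$. Choosing $j$ uniformly shows that

$$\rho_L\ge-2c\ell/L. \tag{13}$$

Also $\mathrm{opt}(g_\vartheta)=\max_j\vartheta^\top u_j$. Returning $\sigma_j$ for a maximizing $j$ is therefore a $(D,\beta)$-oracle whenever

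$$c(2\ell)^\beta\le D. \tag{14}$$

**Lemma 2** *Let $\varepsilon=10^{-6}$, and suppose that $\ell^2\le\varepsilon T/n$. From every initial state, every stationary policy satisfies*

$$-\mathbb E[g_{\min}(\bar V_{1:T})]\ge\min\Big\{\varepsilon c,\ \frac\ell{64}\sqrt{\frac nT}\Big\}.$$

### C.2 PROOF OF LEMMA 2

Let $m=T/n$. Among the first $T$ steps, let $m+Y_i$ be the number with label $i$, $N_i$ the number of loops at tip $i$, and $C_i$ the number of moves along arm $i$. Since $\sum_iY_i=0$,

$$-T\,g_{\min}(\bar V_{1:T})=\frac14\sum_i|Y_i|+c\sum_iC_i. \tag{15}$$

Suppose that the expectation of (15) is below $\varepsilon cT$. Then $\sum_i\mathbb EC_i\le\varepsilon T$ and $\sum_i\mathbb E|Y_i|\le\varepsilon T$, so $\sum_i\mathbb E|N_i-m|\le2\varepsilon T$. Put $\alpha=64\varepsilon$, and call arm $i$ *regular* if

$$\mathbb E|N_i-m|+\mathbb EC_i+\ell^2\le\alpha m.$$

The left sides sum to at most $4\varepsilon T$, so at least $15n/16$ arms are regular. Fix a regular arm $i$. Then $\mathbb EN_i\ge m/2$ and $\Pr(N_i<m/2)\le2\alpha$.

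**Step 1: round trips are rare.** Let $A(t)$ count the round trips from tip $i$ to the center and back that are complete after $t$ steps. We claim that

$$\mathbb EA(T)\le\mathbb EC_i/(2\ell^2). \tag{16}$$

Observed only at moves along arm $i$, the agent follows a birth-death chain on $\{0,\dots,\ell\}$ that reflects at both ends. If some nearest-neighbor transition has probability zero, no round trip is possible. Otherwise the chain is a random walk with positive edge weights $w_1,\dots,w_\ell$. By the commute time identity (Chandra et al., 1996) and Cauchy–Schwarz, the expected number of moves in a round trip is

$$\kappa=2\Big(\sum_jw_j\Big)\Big(\sum_j1/w_j\Big)\ge2\ell^2.$$

Let $\Phi(t)$ be the expected number of further steps of this chain needed to finish the current round trip. Set $\Phi(t)=\kappa$ until the tip is first visited. Hitting times on a path are monotone, so $\Phi(t)\le\kappa$. A move along the arm raises $\kappa A-\Phi$ by at most one in conditional expectation, and other steps leave it unchanged. It starts at $-\kappa$, so $\kappa\,\mathbb EA(T)\le\mathbb EC_i$. This proves (16).

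**Step 2: most cycles are short.** Cut the infinite trajectory after each loop at tip $i$. By the strong Markov property, it consists of an initial piece followed by i.i.d. *cycles* $\omega_1,\omega_2,\dots$. A finite cycle ends with such a loop. If some piece is infinite, we still generate the later cycles, but they are unused.

Call a cycle *short* if it avoids the center and contains at most $\ell^2$ moves. Call it *long* otherwise, and let $q$ be the probability of a long cycle.

The event $\{j\le N_i\}$ depends only on the pieces before $\omega_j$, so Wald's identity applies to $\omega_1,\dots,\omega_{N_i}$. All but the last of these are complete by time $T$. Each complete long cycle contains a round trip or more than $\ell^2$ moves along arm $i$. By (16),

$$q\,\mathbb EN_i\le1+\frac{3\,\mathbb EC_i}{2\ell^2},\qquad\text{so}\qquad q\le\frac{3\alpha}{\ell^2}\le\frac12.$$

Counting moves in short cycles in the same way gives

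$$(1-q)\,\mathbb E[\text{moves}\mid\text{short}]\;\mathbb EN_i\le\mathbb EC_i+\ell^2,\qquad\text{so}\qquad\mathbb E[\text{moves}\mid\text{short}]\le4\alpha.$$

**Step 3: extra short cycles are hard to detect.** Let $N_0=\lceil m/4\rceil$ and $h=\lceil\ell\sqrt m\rceil\le2\ell\sqrt m$. Draw $h$ independent cycles conditioned to be short. Interleave them uniformly at random with $\omega_1,\dots,\omega_{N_0}$ to form a modified trajectory.

Given the number of long cycles among the first $N_0+h$, the modified and original sequences have the same law. That number is $\mathrm{Bin}(N_0,q)$ in the first case and $\mathrm{Bin}(N_0+h,q)$ in the second.

The likelihood ratio of $\mathrm{Bin}(N,q)$ to $\mathrm{Bin}(N+1,q)$ at $j$ is $(N+1-j)/((N+1)(1-q))$. Hence their $\chi^2$-divergence is $q/((N+1)(1-q))$. Total variation is at most $\frac12\sqrt{\chi^2}$. By the triangle inequality, the two trajectory laws are within total variation

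$$\frac h2\sqrt{\frac q{(1-q)N_0}}\le\sqrt{24\alpha}.$$

**Step 4: the extra cycles shift $Y_i$.** Let $\tau$ be the total length of the inserted cycles. Let $G$ be the event that $N_i\ge m/2$ and $\tau\le3h/2$. The inserted cycles contain $h$ loops and at most $4\alpha h$ moves in expectation. Markov's inequality gives $\Pr(G)\ge1-10\alpha$.

Since $m\ge10^6$ and $h\le m/500$, we have $m/2-3h/2\ge N_0+1$. So on $G$, the original trajectory completes $\omega_{N_0}$ by time $T-\tau$. The first $T$ modified steps then consist of the inserted cycles and the first $T-\tau$ original steps.

Let $Y_i'$ be the value of $Y_i$ on the modified trajectory. Let $J_i$ count label $i$ among the last $\lfloor3h/2\rfloor$ of the first $T$ original steps. On $G$ we have $Y'_i\ge Y_i+h-J_i$. In all cases, therefore,

$$\min\{|Y_i'|,h\}+|Y_i|\ge h\mathbf 1_G-J_i.$$

Step 3 gives $\mathbb E\min\{|Y'_i|,h\}\le\mathbb E|Y_i|+h\sqrt{24\alpha}$. Thus

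$$2\,\mathbb E|Y_i|\ge h\big(1-10\alpha-\sqrt{24\alpha}\big)-\mathbb EJ_i\ge\tfrac{15}{16}h-\mathbb EJ_i.$$

Sum over the regular arms, and use $\sum_iJ_i\le3h/2\le3nh/4$:

$$2\sum_i\mathbb E|Y_i|\ge\Big(\frac{225}{256}-\frac34\Big)nh\ge\frac{nh}8.$$

By (15), $-\mathbb E[g_{\min}(\bar V_{1:T})]\ge nh/(64T)\ge\frac\ell{64}\sqrt{n/T}$. ∎

### C.3 PROOF OF THEOREM 3

For (a), take $\ell=\lfloor\varepsilon L/4\rfloor\ge\varepsilon L/8$ and $c=\ell\sqrt{n/T}$. Since $T\ge L^2\log K$, we have $c^2\le\varepsilon$, so Lemma 2 applies. It bounds the value of every stationary policy by $-\varepsilon c$. By (13), $\rho_L\ge-\varepsilon c/2$. The gap is at least $\varepsilon c/2\ge\varepsilon^2L\nu/16\ge10^{-14}L\nu$.

For (b), note that $\nu\le10^{-4}$ and $\nu\le\mathcal R\le1$. Take $\ell=\lceil10^{-4}\mathcal R/\nu\rceil$ and $c=\mathcal R/4$. Since $\ell\le2\mathcal R/\nu$, we have

$$c(2\ell)^\beta\le\mathcal R^{1+\beta}\nu^{-\beta}\le D,$$

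so (14) holds. Since $\ell\nu\le2\cdot10^{-4}$, we have $\ell^2n/T\le3\ell^2\nu^2\le\varepsilon$. Lemma 2 gives regret at least $\min\{\varepsilon\mathcal R/4,\ 10^{-4}\mathcal R/64\}\ge10^{-7}\mathcal R$. ∎

### C.4 PROOF OF PROPOSITION 1

The first step pays $\mathbf 0$ and leads to state $(A,2)$, where $A=(A_1,\dots,A_n)$ is uniform on $\{1,\dots,K\}^n$. At state $(A,t)$ with $2\le t\le T$, the agent chooses any reward in $\{0,1\}^K$ and advances to $(A,t+1)$. The states $(A,T+1)$ are absorbing and pay $\mathbf 1$. Thus $\mathrm{opt}(g_{\min})=\mathrm{opt}(g_\vartheta)=1$.

Let $H(\vartheta)=\{k:\vartheta_k>2/K\}$, a set of fewer than $K/2$ types. At $(A,t)$, the policy $\Lambda(\vartheta)$ gives $0$ to the types that occur in $A$ and lie outside $H(\vartheta)$. It gives $1$ to all other types. Its scalarized loss is at most $2n/K\le1/T$ at each such step, and $1$ at the first step. So $\Lambda$ is a $(2,1)$-oracle.

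For fixed $\vartheta$, Hoeffding's inequality shows that at least $n/4$ entries of $A$ lie outside $H(\vartheta)$, except with probability at most $e^{-n/8}$. By a union bound, with probability at least $1/2$ this holds for the whole library. On that event, $\frac1n\sum_jV_{t,A_j}\le3/4$ for every $t\le T$, whichever library policy is followed. Hence $g_{\min}(\bar V_{1:T})\le3/4$ on this event, and the regret is at least $1/8$. ∎
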